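# Four delays are necessary and sufficient for extensive memory in linearized single-variable reservoir computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many feedback delays a reservoir computer with one dynamical variable needs for its linear memory capacity to grow in proportion to the number $N$ of virtual nodes. We consider the stable linearized delay equation with fixed virtual node separation and bounded coefficients. Signal power and inverse noise level are at most polynomial in $N$. With three or fewer delays the capacity is $o(N)$, whatever the delay times and the mask. With four delays, the longest of order $N^{3/2}$, an explicit reservoir recalls each of its last $cN$ inputs to a prescribed accuracy, where $c>0$ depends on that accuracy. Additional variables cannot replace delay lines of different lengths. Under the same assumptions, the optimal capacity with $d$ variables and $r$ lines of one common length has the exact order $N^{2dr/(2dr+1)}(\log N)^{1/(2dr+1)}$.

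**Keywords:** Reservoir Computing, Memory Capacity, Delay Differential Equations

## 1 Introduction

A reservoir computer processes a time series by driving a fixed dynamical system and training a linear readout of its response [1, 2]. In the delay-based scheme [3], the system is a single node with delayed feedback, and $N$ samples of its output per clock cycle replace the $N$ neurons of a network. The appeal of the scheme is that the number of components does not grow with $N$.

A basic test of this replacement is the linear memory capacity [1, 4]. Shift registers and orthogonal networks have *extensive* memory: they recall a number of inputs proportional to $N$, even with noise [5]. A delay loop with an instantaneous node is a ring network [6]. A physical node, however, has a finite response time and filters the stored signal on every round trip.

For such nodes, capacity formulas were derived in [7, 8] and related to the eigenvalue spectrum in [9]. Köster, Yanchuk and Lüdge [10] described the small-signal memory of single-variable reservoirs with one delay by a master memory function (MMF) of the linearization. Additional loops have improved performance in experiments and simulations [11–13], and linear systems with several delays are analyzed in [14, 15]. General networks can be emulated when the loops are modulated and their number grows with the network [16]. These works do not decide whether a fixed number of loops can give extensive memory.

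In this paper we settle that question for the linearized dynamics, under the boundedness assumptions of Sec. 3.2. For a single variable, four delays suffice (Theorem 1) and three do not (Theorem 2). If all delay lines have the same length, no fixed number of variables and lines suffices, and we find the exact order of the best possible capacity (Theorem 3).

The idea is the following. When the delays are long, their phases act as variables independent of the frequency $\omega$. This is the viewpoint behind the pseudo-continuous spectrum [17] and the spatial representation of multiple delays [18]. Call $\omega$ *critical* if the characteristic function vanishes at $i\omega$ for some attainable phases. Only frequencies near critical ones survive many round trips. We show that with three delays, stability allows only finitely many critical frequencies. With four delays a whole interval can be critical, and the delays can be tuned so that past inputs occupy separate cells of the time–frequency plane.

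The geometry involved is known from the theory of polynomials without zeros in a polydisk. There, boundary zeros in two variables are counted by Bézout's theorem [19] and measured by their contact order [20], while curves of boundary zeros appear in three variables [21].

Sections 2 and 3 introduce the setup and the capacity. Section 4 states the results, and the appendices contain the proofs.

## 2 Time-delay based reservoir computing

For small inputs, a reservoir near an equilibrium is described by its linearization

$$\dot x(t)=A_0x(t)+\sum_{j=1}^{k}A_jx(t-\tau_j)+\mathbf c\,I(t),\qquad x\in\mathbb R^d,\quad \tau_j>0. \tag{1}$$

All our theorems concern Eq. (1). For $d=1$ we write $a=A_0$ and $b_j=A_j$. The system is *stable* if

$$\Delta(s)=\det\Big(s-A_0-\sum_jA_je^{-s\tau_j}\Big)$$

has no zero with $\operatorname{Re}s\ge0$. The impulse response $h$ then decays exponentially. Its Laplace transform is denoted by $H$.

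The virtual node separation $\theta\in(0,1]$ is fixed throughout, and the clock cycle is $T=N\theta$. The mask $g$ equals $g_b$ on $[b\theta,(b+1)\theta)$ for $0\le b<N$ and vanishes elsewhere. The drive is $I(t)=\sum_m u_m\,g(t-mT)$, with independent inputs $u_m$ of mean zero and variance one.

All components of $x$ are read at the $N$ virtual nodes. The contribution of the input $l$ cycles in the past is row $l$ of the modified state matrix

$$\tilde S_{ln}=(h*g)(lT+n\theta),\qquad l\ge0,\quad 1\le n\le N. \tag{2}$$

This matrix has $dN$ columns. For one variable and one delay, the binomial formula of [10] is its small-$\theta$ approximation, up to normalization.

## 3 Reservoir computation quantification

### 3.1 Memory capacity

Let $\lambda>0$ be the ridge parameter, or equivalently the variance of independent readout noise. As in [10], the recall capacities and the MMF are

$$C_l=\tilde S_l(\tilde S^T\tilde S+\lambda)^{-1}\tilde S_l^T,\qquad \mathrm{MC}=\sum_{l\ge0}C_l=\sum_j\frac{\mathsf s_j^2}{\mathsf s_j^2+\lambda}\le dN,$$

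where $\mathsf s_j$ are the singular values of $\tilde S$. We use three elementary facts:

$$1-C_l=\min_v\big(\|\tilde Sv-\mathbf e_l\|^2+\lambda\|v\|^2\big), \tag{3}$$

$$\mathrm{MC}\le\operatorname{rank}X+\|\tilde S-X\|_F^2/\lambda\quad\text{for every matrix }X, \tag{4}$$

$$\sum_{n\in\mathbb Z}|(f*g)(n\theta)|^2\le NT\|f\|_{L^2}^2\quad\text{if }\sum_bg_b^2\le N. \tag{5}$$

They follow from completing the square, the Eckart–Young theorem, and the Cauchy–Schwarz inequality. Here $\mathbf e_l$ is the $l$-th unit vector, and $v$ and $X$ may be complex.

### 3.2 Reservoir systems

We call a reservoir *$M$-admissible* if it is stable and

$$\|A_j\|,\|\mathbf c\|\le M,\qquad \sum_bg_b^2\le N,\qquad \|\tilde S\|_F^2\le N^M,\qquad \lambda\ge N^{-M}.$$

Thus the node has bounded speed, the mask has bounded mean power, and the dynamic range is polynomial. The delay times are unrestricted, and every parameter may depend on $N$.

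A reservoir with *$d$ variables and $r$ equal delay lines* is a system

$$\dot x=\mathsf Ax+\mathsf By(t-\tau)+\mathbf cI,\qquad y=\mathsf Cx+\mathsf Dy(t-\tau),\qquad y\in\mathbb R^r. \tag{6}$$

The matrix $\mathsf D$ is strictly triangular. Lines may therefore be connected in series, but every closed loop passes through a dynamical variable. This is Eq. (1) with $A_0=\mathsf A$, $\tau_j=j\tau$ and $A_j=\mathsf B\mathsf D^{j-1}\mathsf C$ for $1\le j\le r$.

## 4 Results

### 4.1 Extensive memory with four delays

We take the usual loop near the edge of instability and add a long loop that feeds back a second difference:

$$\dot x(t)=-\Big(1+\frac1K\Big)x(t)+x(t-\tau)-\frac12\big[x(t-\tau')-2x(t-\tau'-\tau)+x(t-\tau'-2\tau)\big]+I(t). \tag{7}$$

For a small constant $\alpha>0$, we choose

$$K=\lfloor\alpha T^{1/2}\rfloor,\qquad \tau=T+T^{1/2}-1,\qquad \tau'=KT-T^{1/2}+T^{1/4}. \tag{8}$$

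**Theorem 1.** *There are $c_*,C_*,\alpha_*>0$, depending only on $\theta$, such that the following holds for $0<\alpha\le\alpha_*$, $\lambda>0$ and $N\ge N_0(\alpha,\lambda,\theta)$. If the mask consists of independent uniform random signs, then the reservoir (7), (8) is $4$-admissible, and its mask-averaged capacities satisfy*

$$\mathbb E\,C_l\ge1-C_*\alpha^2\qquad\text{for every }0\le l\le c_*\alpha^2N.$$

*The same holds without averaging for the mask whose only nonzero entry is $g_{\lfloor N/2\rfloor}=\sqrt N$.*

Hence $\mathrm{MC}$ has the largest possible order $N$, and the recalled range has no memory gaps.

The mechanism, made precise in App. A, is as follows. The response to a pulse is a sum of echoes, indexed by the numbers $j$ and $n$ of passages through $\tau'$ and $\tau$. Echo $(j,n)$ is a wave packet of duration about $\sqrt n$ and frequency $\sin\phi$, where $\cos\phi=1-j/n$. It arrives $Kj+n$ cycles after the input. The offsets in (8) keep the packets of different inputs apart, either in time or in frequency.

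### 4.2 Three delays are not enough

**Theorem 2.** *For every $M$ and $\varepsilon>0$ there is $N_0(M,\varepsilon,\theta)$ such that every $M$-admissible reservoir with $d=1$, at most three delays and $N\ge N_0$ satisfies $\mathrm{MC}\le\varepsilon N$.*

The theorem covers all delay times, including arbitrarily long and nearly resonant ones. It is proved in App. C, using an upper bound from App. B.

The two theorems also determine the number of physical delay lines. System (7) can be built from three lines, of lengths $\tau$, $\tau$ and $\tau'$. If every loop passes through the node, two lines produce at most the delays $\tau_1$, $\tau_2$ and $\tau_1+\tau_2$. So three lines are necessary and sufficient.

### 4.3 Several variables and equal delay lines

**Theorem 3.** *Fix $d,r\ge1$ and put $\kappa=2dr$.*

*(a) Every $M$-admissible reservoir (6) with $N\ge2$ satisfies*

$$\mathrm{MC}\le C\,N^{\kappa/(\kappa+1)}(\log N)^{1/(\kappa+1)},\qquad C=C(M,d,r,\theta).$$

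*(b) There are $M$ and $c>0$, depending only on $d,r,\theta$, such that for every $\lambda>0$ and all sufficiently large $N$ some $M$-admissible reservoir (6) satisfies*

$$\mathrm{MC}\ge c\,N^{\kappa/(\kappa+1)}(\log N)^{1/(\kappa+1)}.$$

The numbers of variables and lines enter through their product. The main step in App. D is the construction, for every $(d,r)$, of a characteristic polynomial whose loss per round trip is $O(\omega^{2dr})$. In the language of [19, 20], it concentrates the whole Bézout number in the contact order of one branch. For $d=r=2$ an example is

$$P(s,w)=s^2+(10+8w)s+34-32w-2w^2,\qquad w=e^{-s\tau},$$

which gives the exponent $8/9$.

The coupling matters. Suppose the characteristic polynomial splits into factors $s-a_j-b_jw$, possibly complex. This includes the uncoupled teams proposed in [10] when their members are single-variable loops with a common delay. Then the bound (a) holds with $\kappa=2$ for every fixed number of subsystems (App. D.1).

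## 5 Conclusions and discussion

A single node of finite speed can match the linear memory of an $N$-node network up to a constant factor. Among admissible linearized reservoirs, the least number of delays that achieves this is four. Equal delay lines allow exponents arbitrarily close to one, but never extensive memory.

Approaching the edge of instability is therefore not enough. The three-delay systems can do so only at finitely many frequencies, whereas system (7) does so over a whole band.

Our results are asymptotic. We have not optimized the constants, and we make no claim about the gain at $N\approx100$. It remains open whether delays shorter than order $N^{3/2}$ suffice, and how strong the input may be before nonlinear terms reduce the memory of (7).

## Appendix A. Derivation of the four-delay result

In this appendix $c,C>0$ depend only on $\theta$, the number $\alpha$ is small, and $N$ is large in terms of $\alpha$ and $\lambda$. We write $D=T^{1/4}$.

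### A.1 Echo expansion

Put $q(z,w)=1-w+\frac12z(1-w)^2$. Then

$$1/H(s)=s+1/K+q(e^{-s\tau'},e^{-s\tau}).$$

For $|z|,|w|\le1$ we have $\operatorname{Re}q\ge\frac12(1-|w|^2)\ge0$. Hence (7) is stable and $|H(i\omega)|\le K$.

On the torus, write $w=e^{-i\phi}$, $zw=e^{-i\xi}$ and $\beta=1-\cos\phi$. Then

$$q=i\sin\phi+\beta(1-e^{-i\xi}),\qquad \operatorname{Re}q=\tfrac12\beta|1-e^{-i\xi}|^2. \tag{9}$$

Here $|q|\le4$ and $|\operatorname{Im}q|\le1+\sqrt2$, so $|H(i\omega)|\le C/|\omega|$ for $|\omega|\ge\pi$. By (5), $\|\tilde S\|_F^2\le CN^3$, which proves admissibility.

Define $h_{jn}$ by $e^{-tq}=\sum_{j,n\ge0}h_{jn}(t)z^jw^n$ for $t\ge0$, and put $h_{jn}(t)=0$ for $t<0$. Comparing Laplace transforms gives the locally finite sum

$$h(t)=\sum_{j,n\ge0}e^{-(t-j\tau'-n\tau)/K}\,h_{jn}(t-j\tau'-n\tau). \tag{10}$$

Cauchy's estimate on $|z|=|w|=e$, where $|q|<23$, gives

$$|h_{jn}(t)|\le e^{23t-j-n}. \tag{11}$$

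Let $\pi_j(x)=e^{-x}x^j/j!$, so that $h_{0n}=\pi_n$ on $[0,\infty)$. By Stirling's formula,

$$\pi_j(x)\le C(1+j)^{-1/2}\ \ (x\ge0),\qquad \pi_j(x)\ge c(1+j)^{-1/2}\ \ (0\le\sqrt x-\sqrt j\le1). \tag{12}$$

### A.2 Testing an echo with a wave packet

Choose an integer $\nu$ with $\sigma:=8(\nu-1)\theta=\sqrt K+O(1)$. Let $(\chi_k)$ be the distribution of a sum of eight independent uniform variables on $\{0,\dots,\nu-1\}$. It is supported in $0\le k\theta\le\sigma$ and bounded by $C/\sigma$. It is at least $c/\sigma$ for $|k\theta-\sigma/2|\le\sigma/4$.

For $0\le\omega_0\le1/4$, put

$$\Psi(s)=\sum_k\chi_ke^{-k\theta(s-i\omega_0)},\qquad \Gamma_{jn}(t)=\sum_k\chi_ke^{i\omega_0k\theta}h_{jn}(t+k\theta).$$

The function $\Psi$ is the eighth power of a normalized geometric sum. Summing it and using Cauchy's estimate, we get

$$|\Psi^{(m)}(s)|\le C\sigma^m(1+\sigma|s-i\omega_0|)^{-8} \tag{13}$$

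for $0\le m\le4$, $\operatorname{Re}s\ge-1/\sigma$ and $\theta|s-i\omega_0|\le5$. For real $y$ we have $\Psi(iy)=e^{-i\sigma(y-\omega_0)/2}|\Psi(iy)|$.

Set $\phi_+=\arcsin\omega_0$, $\phi_-=\pi-\phi_+$, $\beta_\pm=1-\cos\phi_\pm$, and

$$\mathcal A=\sigma^{-1}(1+\sigma\omega_0)^{-1}\ge c/K.$$

**Lemma 1.** *Let $t=uK$, where either $u\ge1/200$, or $u\ge0$ and $\omega_0=0$. Then $\Gamma_{jn}=\Gamma^+_{jn}+\Gamma^-_{jn}$, with*

$$|\Gamma_{jn}^\pm(t)|\le C\mathcal A(1+u)^4\Big(1+\frac{|n-t|+|j-\beta_\pm t|}{\sigma}\Big)^{-4}.$$

*Proof.* Take a smooth partition of unity $\vartheta_++\vartheta_-=1$ on the circle, with $\vartheta_+=1$ for $|\phi|\le\pi/3$ and $\vartheta_+=0$ for $2\pi/3\le|\phi|\le\pi$. Define

$$\Gamma^\pm_{jn}(t)=\frac1{4\pi^2}\iint e^{ij\xi+i(n-j)\phi}F_\pm\,d\xi\,d\phi,\qquad F_\pm=\vartheta_\pm(\phi)e^{-tq}\Psi(q).$$

Put $X=\sigma|q-i\omega_0|$ and $Y=\sigma\sqrt{\operatorname{Re}q}$. By (9), both $\beta|1-e^{-i\xi}|$ and $|\sin\phi||1-e^{-i\xi}|$ are at most $2Y/\sigma$. On the support of $\vartheta_\pm$ this gives

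$$|\phi-\phi_\pm|\le C|\sin\phi-\omega_0|\le C(X+Y)/\sigma.$$

Since $\partial_\xi q=i\beta e^{-i\xi}$ and $\partial_\phi q=i\cos\phi+(1-e^{-i\xi})\sin\phi$, it follows that

$$|\partial_\xi q-i\beta_\pm|+|\partial_\phi q-i\cos\phi_\pm|\le C(X+Y)/\sigma.$$

Let $\mathcal D$ be $\partial_\xi+it\beta_\pm$ or $\partial_\phi+it\cos\phi_\pm$. The higher derivatives of $q$ are bounded and $t\le Cu\sigma^2$. The product rule and (13) therefore give, for $m=0$ and $m=4$,

$$\sigma^{-m}|\mathcal D^mF_\pm|\le C\frac{(1+u+uX+uY)^4}{(1+X)^8}e^{-uY^2/2}\le C(1+u)^4W,\qquad W=\frac{e^{-uY^2/4}}{(1+X)^4}.$$

Integration by parts turns $\mathcal D$ into a factor of modulus $|j-\beta_\pm t|$ or $|n-j-t\cos\phi_\pm|$. These two factors also control $|n-t|$. It remains to show that the integral of $W$ over the support of $\vartheta_\pm$ is at most $C\mathcal A$.

If $u\ge1/200$, then $W\le C(1+X+Y)^{-4}$. The function $\sqrt\beta$ is Lipschitz in $\phi$ and $\omega_0\le\sqrt{2\beta_\pm}$, so $\sigma\omega_0|\xi|\le C(X+Y)$ for $|\xi|\le\pi$. Hence

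$$W\le C(1+\sigma|\phi-\phi_\pm|)^{-2}(1+\sigma\omega_0|\xi|)^{-2},$$

which suffices.

If $\omega_0=0$, we use $|q|\ge\frac12|1-w|$ where $|1-w|\le1$, and $|q|\ge\frac12|z+2/(1-w)|$ elsewhere. Integrating first over $w$, respectively $z$, gives $\iint(1+X)^{-4}\le C/\sigma$. ∎

**Lemma 2.** *There is $\eta=\eta(\theta)\in(0,1/32]$ with the following property. Let $K\le n<2K$ and $j\le\eta K$, and choose $\omega_0$ so that $\beta_+=j/n$. Then for some real $\varphi$,*

$$\operatorname{Re}\big(e^{-i\varphi}\Gamma_{jn}(t)\big)\ge c\mathcal A\qquad\text{whenever }|t-n+\sigma/2|\le2.$$

*Proof.* Here $\mathcal A\asymp\sigma^{-1}(1+j)^{-1/2}$, and Lemma 1 gives $\Gamma^-_{jn}(t)=O(\sigma^{-4})$. Carrying out the $\xi$-integration,

$$\Gamma_{jn}^+(t)=\frac1{2\pi}\sum_k\chi_ke^{i\omega_0k\theta}\int\vartheta_+\,e^{i(n-j)\phi-i(t+k\theta)\sin\phi}\,\pi_j\big((t+k\theta)\beta\big)\,d\phi.$$

For $t'>0$, the substitution $x=t'\beta$ gives

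$$\int\vartheta_+|\partial_{t'}\pi_j(t'\beta)|\,d\phi\le Ct'^{-3/2}\int_0^\infty\sqrt x\,|\pi_j'(x)|\,dx\le Ct'^{-3/2}.$$

The last step uses Cauchy–Schwarz and $\int_0^\infty\pi_j(x)(j-x)^2x^{-1}dx=1$. Thus replacing $\pi_j((t+k\theta)\beta)$ by $\pi_j(n\beta)$ costs $O(\sigma^{-2})$.

After this replacement, the integrand has modulus $\vartheta_+|\Psi(i\sin\phi)|\pi_j(n\beta)$ and phase

$$n(\phi\cos\phi_+-\sin\phi)-(t-n+\sigma/2)\sin\phi+\sigma\omega_0/2.$$

This phase differs from a constant $\varphi$, independent of $t$, by at most $C(\omega_0+1/\sigma)(1+\sigma|\phi-\phi_+|)^3$. By (12) and (13), replacing it by $\varphi$ costs another $O(\sigma^{-2})$.

The remaining integrand is nonnegative. By (12), the range $0\le\phi-\phi_+\le c/\sigma$ contributes at least $c\mathcal A$. Finally $\sigma^{-2}/\mathcal A\le\sqrt{2\eta}+1/\sigma$, so the errors are absorbed when $\eta$ is small. ∎

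### A.3 Crosstalk between inputs

Fix $l\le\eta K^2$. If $l<K$, put $(j_*,n_*)=(0,l)$ and $\omega_0=0$. Otherwise write $l=Kj_*+n_*$ with $K\le n_*<2K$, and take $\omega_0$ from Lemma 2. In both cases $j_*=\beta_+n_*$. By (8),

$$j\tau'+n\tau+n=(Kj+n)T+D^2(n-j)+Dj. \tag{14}$$

Let $k_*\theta$ be a grid point nearest to $j_*\tau'+n_*\tau+n_*-\sigma/2$. Define

$$\psi_k=\chi_ke^{(1/K+i\omega_0)k\theta},\qquad p(k)=\int_0^\theta h(k\theta-t')\,dt',\qquad \rho(b)=\sum_k\psi_k\,p(k_*+b+k).$$

**Lemma 3.** *We have*

$$|\rho(0)|\ge c\mathcal A,\qquad \sum_{m\ne0}|\rho(mN)|\le C\alpha^2\mathcal A,\qquad \sum_{b\in\mathbb Z}|\rho(b)|^2\le CK^2\mathcal A^2.$$

*Proof.* By (10) and (14), for every $l'\in\mathbb Z$,

$$\rho((l'-l)N)=\int_0^\theta\sum_{j,n}e^{-t/K}\Gamma_{jn}(t)\,dt',\qquad t=n+y-\sigma/2+\epsilon.$$

Here $\epsilon\in[-2,2]$ depends only on $t'$, and

$$y=mT-D^2e-Df,\qquad m=l'-Kj-n,\qquad e=(n-j)-(n_*-j_*),\qquad f=j-j_*.$$

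Call $(j,n,m)=(j_*,n_*,0)$ the *main term*. Its contribution has modulus at least $c\mathcal A$. For $l\ge K$ this is Lemma 2. For $l<K$ the contribution is at least $c\sigma^{-1}\int_l^{l+\sigma/5}\pi_l\ge c/\sigma$, by (12).

For the first two claims it suffices to show that the moduli of all other terms sum to at most $C\alpha^2\mathcal A$, uniformly in $t'$. Put $t_0=0$ if $l<K$, and $t_0=K/200$ otherwise.

*Terms with $t<t_0$.* These vanish unless $t\ge-\sigma$, so each $(j,n)$ occurs at most once. Put $J=46(t_0+\sigma)\le K/4$. By (11), the terms with $j+n\ge J$ sum to $O(e^{-\sigma})$.

If $j+n<J$, then $|y|\le2J$ and $|D^2e+Df|\le4\alpha T$, so $m=0$. For $l\ge K$ we have $|e|\ge K/4$ and $|f|\le K$, which contradicts $|y|\le2J$. For $l<K$ we have $|f|\le J\le D/8$ and $|De+f|\le1/4$. This forces $e=f=0$, which is the main term.

*Terms with $t\ge t_0$.* By Lemma 1, each is at most

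$$C\mathcal A\,e^{-u/2}\sum_\pm(1+|\mathbf r^\pm|)^{-4},\qquad \mathbf r^\pm=\frac{(y,\ j-\beta_\pm n)}{\sigma},\qquad u=t/K.$$

Note that $j-\beta_\pm n=\pm j\cos\phi_+-\beta_\pm(n-j)$.

For fixed $m$ and fixed sign, the points $\mathbf r^\pm$ are at least $\varrho_0=D/(4\sigma)\asymp\alpha^{-1/2}$ apart. Indeed, suppose the values of $y$ at two distinct pairs $(j,n)$ differ by less than $D/2$. Then the increments of $e$ and $f$ satisfy $\delta e\ne0$ and $|\delta f|\ge D|\delta e|/2$, so the values of $j-\beta_\pm n$ differ by at least $D/4$. Counting separated points in the plane gives

$$\sum(1+|\mathbf r^\pm|)^{-4}\le C,\qquad \sum_{|\mathbf r^\pm|\ge\varrho}(1+|\mathbf r^\pm|)^{-4}\le C\alpha\varrho^{-2}\quad(\varrho\ge\varrho_0). \tag{15}$$

Let $m=0$. The main term has $\mathbf r^+=0$, so all other terms have $|\mathbf r^+|\ge\varrho_0$. They also have $|\mathbf r^-|\ge\varrho_0$. To see this we may assume $|y|<D/2$, so that $e\ne0$.

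- If $e<0$, then $j\ge D|e|/2$ and $n-j\ge-|e|$.
- If $e>0$, then $f<0$, hence $j_*>0$ and $n-j\ge K/2$.

In both cases $j\cos\phi_++\beta_-(n-j)\ge D/4$. By (15), the terms with $m=0$ contribute at most $C\alpha^2\mathcal A$.

Let $m\ne0$. We have $D^2n_*+Dj_*\le T/4$ and $n+j\le C(uK+\sigma(1+|\mathbf r^\pm|))$. The definition of $y$ then gives

$$|m|\le C\alpha\big(u+(1+|\mathbf r^\pm|)/\sigma\big).$$

So either $u\ge c|m|/\alpha$ or $|\mathbf r^\pm|\ge c|m|\sigma/\alpha$. By (15), these terms contribute at most

$$C\mathcal A\sum_{m\ne0}\big(e^{-c|m|/\alpha}+(m\sigma)^{-2}\big)\le C\alpha^2\mathcal A.$$

This proves the first two claims.

*The third claim.* By Poisson summation, $|\sum_kp(k)e^{-ik\theta\omega}|\le|H(i\omega)|+C$ for $|\omega|\le\pi/\theta$. Parseval's identity and (13) give

$$\sum_b|\rho(b)|^2\le C\int_{-\pi/\theta}^{\pi/\theta}\frac{1+|H(i\omega)|^2}{(1+\sigma|\omega+\omega_0|)^{16}}\,d\omega. \tag{16}$$

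The range $|\omega|\ge1/2$ contributes $O(\sigma^{-12})$. On the remaining range we use

$$1/H(i\omega)=1/K+\beta+i(\omega+\sin\phi)-\beta e^{-i\xi},\qquad \phi=\omega\tau,\quad \xi=\omega(\tau+\tau').$$

As a function of three independent variables $\omega,\phi,\xi$, this expression has modulus at least $1/K$. Changing $\omega$ and $\phi$ by $O(1/K)$ therefore changes its modulus by a bounded factor.

During one period of $\xi$, both $\omega$ and $\phi$ change by $O(1/K)$. During one period of $\phi$, so does $\omega$. Up to a bounded factor, we may thus replace $|H|^2$ in (16) by its mean over $\xi$ and then over $\phi$. The mean over $\xi$ is

$$\frac1{K^{-2}+2\beta/K+(\omega+\sin\phi)^2}\le\frac C{K^{-2}+\omega^2/K+(\omega+\sin\phi)^2}.$$

For $|\omega|\le3/4$, its mean over $\phi$ is at most $CK/(1+\sigma|\omega|)$. Hence (16) is at most $CK\mathcal A\le CK^2\mathcal A^2$. ∎

### A.4 The readout

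Let $\mathcal I$ be the set of integers in $[N/4,N/2]$. For $a\in\mathcal I$, let $v^{(a)}$ have the entry $\psi_k$ at position $k_*-lN+a+k$. By (14), these positions lie in $\{1,\dots,N\}$. We have $\|v^{(a)}\|^2\le C/\sigma$ and

$$(\tilde Sv^{(a)})_{l'}=\sum_bg_b\,\rho\big((l'-l)N+a-b\big).$$

For the single-pulse mask, take $a=\lfloor N/2\rfloor$ and $v=v^{(a)}/(\sqrt N\rho(0))$. Equation (3) and Lemma 3 give

$$1-C_l\le C\alpha^4+C\lambda\sigma^3/N.$$

For random signs, take $v=(|\mathcal I|\rho(0))^{-1}\sum_{a\in\mathcal I}g_av^{(a)}$. The terms with $b=a$ and the expected noise term obey the same bound. For the other terms we use

$$\mathbb E\Big|\sum_{a\ne b}c_{ab}g_ag_b\Big|^2\le2\sum|c_{ab}|^2.$$

Summed over $l'$, their expected squared error is at most

$$\frac{2\sum_b|\rho(b)|^2}{|\mathcal I|\,|\rho(0)|^2}\le\frac{CK^2}N\le C\alpha^2.$$

Since $\sigma^3/N\to0$ and $\eta K^2\ge c\alpha^2N$, Theorem 1 follows. ∎

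## Appendix B. An upper bound from the critical frequencies

Suppose $\tau_j=\mathbf n_j\cdot\mathbf t+\varsigma_j$, where $\mathbf t\in\mathbb R^p$, $\mathbf n_j\in\mathbb Z^p$ and $|\mathbf n_j|,|\varsigma_j|\le M$. Put

$$\mathsf M(\omega,\phi)=i\omega-A_0-\sum_jA_je^{-i\omega\varsigma_j-i\mathbf n_j\cdot\phi},$$

so that $H(i\omega)=\mathsf M(\omega,\omega\mathbf t)^{-1}\mathbf c$.

**Lemma 4.** *Let the reservoir be $M$-admissible, let $E\subset\mathbb R$ be finite, and let $1/N\le\delta\le\varrho\le1$. Suppose $|\det\mathsf M|\ge N^{-M}$ at all complex points within distance $\delta$ of the real set $\{(\omega,\phi):\operatorname{dist}(\omega,E)\ge\varrho\}$. Then, for large $N$,*

$$\mathrm{MC}\le C|E|(\varrho N+\log N)+C\Big(\frac{\log N}\delta\Big)^p\Big(1+\frac{\log N}{\delta N}\Big),$$

*where $C$ depends only on $M,d,k,p,\theta$.*

*Proof.* Let $m=\lceil C'\log N\rceil$, with $C'$ chosen at the end. The exponents in the factors $N^C$ below do not depend on $C'$.

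We use the standard cutoff of [22]. Convolve the indicator of the $2\varrho$-neighborhood of $E$ with $m$ uniform densities on $[-\varrho/m,\varrho/m]$. The result $\vartheta$ equals one within distance $\varrho$ of $E$ and vanishes beyond distance $3\varrho$. It satisfies $|\vartheta^{(j)}|\le(m/\varrho)^j$ for $j\le m$.

Let $F=(1-\vartheta(\omega))\mathsf M^{-1}\mathbf c$. By Cauchy's estimate, its $m$-th derivative in any one variable is at most $N^C(2m/\delta)^m/(1+|\omega|)$. Write $F=\sum_{\mathbf n}\hat f_{\mathbf n}(\omega)e^{-i\mathbf n\cdot\phi}$. Plancherel's theorem gives

$$\sum_{\mathbf n}\|f_{\mathbf n}\|_{L^2}^2\le N^C,\qquad \sum_{\mathbf n}\int(|t|+|\mathbf n|)^{2m}|f_{\mathbf n}(t)|^2dt\le N^C(Cm/\delta)^{2m}.$$

Let $L$ be a sufficiently large constant multiple of $m/\delta$. By Cauchy–Schwarz in $\mathbf n$, the parts of the $f_{\mathbf n}$ outside $|t|,|\mathbf n|\le L$ have $L^2$ norms summing to at most $N^Ce^{-m}$.

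Setting $\phi=\omega\mathbf t$ shows that $(1-\vartheta)H$ is the Fourier transform of $\sum_{\mathbf n}f_{\mathbf n}(t-\mathbf n\cdot\mathbf t)$. Hence $h=h_1+h_2+h_3$, where:

- $h_1$ has Fourier transform $\vartheta H$;
- $h_2$ has norm at most $N^C$ and is supported in $(2L+1)^p$ intervals of length $2L$;
- $h_3$ has norm at most $N^Ce^{-m}$.

The term $h_2$ affects at most $(2L+1)^p(2L/T+3)$ rows of (2). By (5), the term $h_3$ contributes a matrix of Frobenius norm at most $N^Ce^{-m}$.

By admissibility and (5), the two-sided sequence $(h_1*g)(n\theta)$ has norm at most $N^C$. Its spectrum lies in $|E|$ arcs of half-width $3\varrho\theta$. Split it orthogonally into one piece per arc. For a piece whose arc has center $\xi_0$, the matrix entry in position $(l,n)$ has the form

$$e^{i\xi_0n}\int_{|\xi|\le3\varrho\theta}\mathbf a(\xi)\,e^{i(\xi_0+\xi)lN}e^{i\xi n}\,d\xi.$$

Replace $e^{i\xi n}$ by its first $Q=\lceil23\varrho T\rceil+m$ Taylor terms. This gives a matrix of rank at most $dQ$. The Taylor remainder is at most $(3\varrho T)^Q/Q!\le e^{-m}$, so by Parseval's identity the error in each column has norm at most $N^Ce^{-m}$. The claim follows from (4) when $C'$ is large. ∎

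## Appendix C. Derivation of the three-delay bound

Suppose Theorem 2 fails along a sequence of reservoirs with $N\to\infty$. We pass to subsequences freely.

**The limiting system.** We may assume that the coefficients converge, and we write $a,b_j$ for the limits. Call a delay *active* if $b_j\ne0$. Let $\boldsymbol\tau\in\mathbb R^k$, $k\le3$, be the vector of active delays. By a diagonal argument, all ratios of delays and all numbers $\mathbf m\cdot\boldsymbol\tau$ with $\mathbf m\in\mathbb Z^k$ converge in $[-\infty,\infty]$.

Let $\mathcal L$ be the lattice of those $\mathbf m$ for which the limit is finite, and let $V=\mathcal L^\perp$. The component of $\boldsymbol\tau$ orthogonal to $V$ converges to some $\boldsymbol\varsigma$. For $\omega\in\mathbb R$ and $\psi\in V$, put

$$y_j=b_je^{-i\omega\varsigma_j-i\psi_j},\qquad f(\omega,\psi)=i\omega-a-\sum_jy_j.$$

Let $E$ be the set of $\omega$ for which $f(\omega,\cdot)$ has a zero on $V$.

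It suffices to prove that $E$ is finite. Indeed, use an integer basis of $V$ to write the delays as in App. B, giving each inactive delay an angle of its own. For fixed $\varrho$, compactness provides a fixed $\delta>0$ for which Lemma 4 applies at all large $N$. Thus $\limsup\mathrm{MC}/N\le C|E|\varrho$ for every $\varrho\in(0,1]$, a contradiction.

Assume that $E$ is infinite. The projection of a bounded subanalytic set to a line is either finite or contains an open interval over which the set has an analytic section. This is analytic cell decomposition [23]. We thus obtain an interval $U$ and an analytic function $\psi(\omega)$ with $f(\omega,\psi(\omega))=0$ on $U$. After shrinking $U$,

$$|i\omega-a|\ne\Big|\sum_j\epsilon_jb_j\Big|\qquad\text{for }\omega\in U\text{ and all }\epsilon_j\in\{0,\pm1\}. \tag{17}$$

**The case $\dim V\le1$.** Since the delays are positive, $V=\mathbb R\mathbf n$ for an integer vector $\mathbf n$ with nonnegative entries. For $\omega\in U$, the polynomial

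$$P_\omega(w)=i\omega-a-\sum_jb_je^{-i\omega\varsigma_j}w^{n_j}$$

has a zero on the unit circle. Let $r=\max(1,n_1,\dots,n_k)$. The resultant of $P_\omega$ and $w^r\overline{P_\omega(1/\bar w)}$, both taken with degree $r$, vanishes on $U$. But it is real-analytic in $\omega$ and has modulus asymptotic to $\omega^{2r}$ at infinity. Hence $\dim V\ge2$.

**A consequence of stability.** We have $|\mathbf m\cdot\boldsymbol\tau|\to\infty$ for $\mathbf m\notin\mathcal L$. By Weyl's criterion, applied on arbitrarily short intervals, every $(\omega,\psi)\in\mathbb R\times V$ admits frequencies $\omega_N\to\omega$ with $b_je^{-i\omega_N\tau_j}\to y_j$.

Let $L$ be an active delay that tends to infinity, and put $e_j=\lim\tau_j/L\in[0,\infty]$. Locally uniformly in $\operatorname{Re}\zeta>0$,

$$\Delta(i\omega_N+\zeta/L)\to i\omega-a-\sum_jy_je^{-e_j\zeta}, \tag{18}$$

where terms with $e_j=\infty$ are omitted. By stability and Hurwitz's theorem, this limit is either zero-free or identically zero.

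First let $L$ be the longest active delay. Then $\mathbf e=(e_j)\in V$, and the limit is $f(\omega,\psi-i\zeta\mathbf e)$. For $\omega\in U$ it is not identically zero, whatever $\psi$ is. Otherwise at least two terms with $e_j=1$ would cancel, and $i\omega-a$ would equal zero or a single $y_j$, contrary to (17).

It follows that the differential of $f(\omega,\cdot):V\to\mathbb C$ at $\psi(\omega)$ has real rank at most one. With rank two, the implicit function theorem would give zeros of (18) for small $\zeta>0$ and nearby $\psi$. So there is a unimodular $\xi$ such that the vector $(\operatorname{Im}\xi y_j)_j$ is orthogonal to $V$.

If $V=\mathbb R^k$, then $\xi y_j=\pm b_j$, again contrary to (17). Hence $k=3$, $\mathcal L=\mathbb Z\mathbf m$ with $\mathbf m\ne0$, and $\operatorname{Im}\xi y_j=\nu m_j$ for some real $\nu$.

**The remaining case.** Differentiating $f(\omega,\psi(\omega))=0$ gives $1+\sum_jy_j(\varsigma_j+\psi_j')=0$. Multiplying by $\xi$ and taking imaginary parts, we find

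$$\operatorname{Im}\xi=-\nu\,\mathbf m\cdot\boldsymbol\varsigma.$$

We also have

$$\xi y_j=\pm\sqrt{b_j^2-\nu^2m_j^2}+i\nu m_j.$$

Up to finitely many choices of signs, $\xi$, the $y_j$ and $\omega=\operatorname{Im}\sum y_j$ are therefore algebraic functions of $\nu$. Some choice occurs for uncountably many $\omega\in U$. For this choice $\omega(\nu)$ is not constant, and the relations

$$\operatorname{Re}\sum_jy_j=-a,\qquad \prod_j(y_j/b_j)^{m_j}=e^{-i\omega\,\mathbf m\cdot\boldsymbol\varsigma}$$

hold identically in $\nu$. The exponential of a nonconstant algebraic function is not algebraic. Thus $\mathbf m\cdot\boldsymbol\varsigma=0$, which means $\boldsymbol\varsigma=0$.

Now $\xi=\pm1$ and $\omega=\pm\nu\sum m_j$, so $\sum m_j\ne0$. Moreover $\sum_j\pm(b_j^2-\nu^2m_j^2)^{1/2}=\pm a$ identically. The constant function and the functions $(c-\nu^2)^{1/2}$, $c>0$, are linearly independent. Hence the terms with $m_j\neq0$ cancel among themselves. After relabeling,

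$$m_1m_2\ne0,\quad\text{and either }a=0,\ \text{ or }\ m_3=0\text{ and }|a|=|b_3|. \tag{19}$$

In particular, $\mathbf m$ is not a multiple of a unit vector or of a difference of two unit vectors. So all three delays tend to infinity, and the $e^{-i\psi_j}$ are distinct characters of $V$. For $\psi$ in a dense subset of $V$, no nonempty subsum of the $y_j$ vanishes.

Fix such a $\psi$. For each of the three choices of $L$, the function

$$G_L(\zeta)=a+\sum_jy_je^{-e_j\zeta}$$

is nonconstant. The $y_j$ no longer depend on $\omega$, so (18) shows that $G_L$ omits the whole imaginary axis. Hence $\operatorname{Re}G_L$ has a constant sign on $\operatorname{Re}\zeta>0$.

As $\operatorname{Re}\zeta\to\infty$, the function $G_L$ tends to $a+\sum_{e_j=0}y_j$. The real part of this limit has the same strict sign, because the leading correction takes all arguments. As $\zeta\to0$, the function tends to $a+\sum_{e_j<\infty}y_j$. This is the limit at infinity for the next longer scale of delays, if there is one.

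Passing from the shortest scale to the longest, we conclude that

$$a\ne0\qquad\text{and}\qquad a\operatorname{Re}\Big(a+\sum_jy_j\Big)\ge0.$$

By continuity this holds for all $\psi\in V$.

By (19), $m_3=0$, and we may choose $\psi_3$ so that $y_3=-a$. Then $b_1\cos m_2t+b_2\cos m_1t$ does not change sign for $t\in\mathbb R$. But $m_1m_2<0$, because $\mathbf m\cdot\boldsymbol\tau$ is bounded, and $m_1+m_2\ne0$. So this function has mean zero and does not vanish identically. This contradiction proves Theorem 2. ∎

## Appendix D. Derivation of the result for equal delay lines

Let $\mathcal P_{d,r}$ be the set of real polynomials

$$P(s,w)=s^d+\sum_{m<d,\ j\le r}p_{mj}s^mw^j.$$

System (6) has $\Delta(s)=P(s,e^{-s\tau})$, where

$$P=\det\begin{pmatrix}s-\mathsf A&-w\mathsf B\\-\mathsf C&1-w\mathsf D\end{pmatrix}\in\mathcal P_{d,r}.$$

Conversely, every $P\in\mathcal P_{d,r}$ is realized with transfer function $1/P$ to the first variable. Take $\dot x_m=x_{m+1}$ for $m<d$, put $y_{r+1}=0$, and let

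$$\dot x_d=-\sum_mp_{m0}x_{m+1}+y_1(t-\tau)+I,\qquad y_j=-\sum_mp_{mj}x_{m+1}+y_{j+1}(t-\tau).$$

Put $P^*(s,w)=w^rP(-s,1/w)$ and $R_P(s)=\pm\operatorname{Res}_w(P,P^*)$. Resultants are always taken with the formal degrees, here $r$. With the right sign, $R_P$ is monic of degree $2dr$. It is even, because $s\mapsto-s$ reverses and interchanges the two polynomials in $w$.

### D.1 Upper bound

Let $E$ consist of the imaginary parts of the zeros of $R_P$. If $\operatorname{dist}(\omega,E)\ge\varrho$, then $|R_P(i\omega)|\ge\varrho^\kappa$.

The resultant is a combination of $P$ and $P^*$ with polynomial coefficients, and $|P^*|=|P|$ for $s=i\omega$, $|w|=1$. For bounded $\omega$ as above, this gives $|P(i\omega,e^{-i\phi})|\ge c\varrho^\kappa$. Half of this bound persists on a complex neighborhood of radius $\delta=c'\varrho^\kappa$. For large $|\omega|$ the term $s^d$ dominates.

Lemma 4 with $p=1$, $\varrho=(\log N/N)^{1/(\kappa+1)}$ and a larger $M$ now gives Theorem 3(a).

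If $P$ splits into factors $s-a_j-b_jw$, apply the same argument to each factor, with the monic quadratic $|i\omega-a_j|^2-|b_j|^2$ in place of $R_P$. This allows $\delta=c\varrho^2$ and proves the last remark of Sec. 4.3.

### D.2 Polynomials of maximal contact

**Lemma 5.** *For all $d,r\ge1$ there is $P\in\mathcal P_{d,r}$ with the following properties.*

1. *$R_P=s^{2dr}$.*
2. *$P(0,w)=(1-w)p(w)$, where $p$ has no zero in $|w|\le1$.*
3. *All zeros of $P(s,0)$ have negative real part.*
4. *The map $P\mapsto R_P$, with values in the even monic polynomials of degree $2dr$, is a submersion at $P$.*

*Proof.* We use induction on $d$.

*The case $d=1$.* Put $u=2-w-1/w$. Let $P=s+q(w)$, where the real polynomial $q$ of degree $r$ is determined by

$$q(w)+q(1/w)=u^r+\sum_{m<r}e_mu^m.$$

For $e=0$, the real part of $q$ is positive on the closed disk except at the zero $w=1$. This zero is simple, since otherwise $\operatorname{Re}q$ would be negative at nearby points of the disk. Properties 2 and 3 follow.

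The expression $\Omega(u)=\frac14(q(w)-q(1/w))^2$ is a polynomial in $u$, with $\Omega(0)=0$ and $\Omega'(0)=-q'(1)^2\ne0$ for small $e$. Since $P^*+w^rP=w^r(q(w)+q(1/w))$, we have

$$R_P=\prod_{j=1}^r\big(s^2-\Omega(u_j)\big),$$

where the $u_j$ are the zeros of $u^r+\sum e_mu^m$. At $e=0$ this gives property 1.

To first order in $e$, Newton's identities give $\sum_ju_j^m=-me_{r-m}$ for $1\le m\le r$, and $\sum_ju_j^m=0$ for $m>r$. The power sums $\sum_j\Omega(u_j)^m$, $1\le m\le r$, therefore have a triangular invertible Jacobian with respect to $e$. This is property 4.

*The step from $d$ to $d+1$.* Let $P$ have properties 1–4. Consider

$$\hat P=s\tilde P+\epsilon Q(w)\in\mathcal P_{d+1,r},$$

with $\tilde P$ near $P$, and with $Q$ of degree at most $r$ near $Q_0=(1+w)p$. Homogeneity of the resultant gives $R_{\hat P}(s)=s^{2r}\mathcal R(s,\epsilon/s)$, where

$$\mathcal R(s,\nu)=\pm\operatorname{Res}_w(\tilde P+\nu Q,\ \tilde P^*-\nu Q^*)=\sum c_{mj}s^m\nu^j.$$

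Only even $m+j$ occur, since $R_{\hat P}$ is even for every $\epsilon$.

For $m\ge0$, the coefficient of $s^{2r+m}$ in $R_{\hat P}$ is $c_{m0}+O(\epsilon)$. For $j>0$, the coefficient of $s^{2r-j}$ is $\epsilon^j(c_{0j}+O(\epsilon))$. Let $\Phi_\epsilon(\tilde P,Q)$ list the former for $m=0,2,\dots,2dr-2$, followed by the latter divided by $\epsilon^j$ for $j=2,4,\dots,2r$. This map is polynomial in all its arguments, including $\epsilon$.

At $\epsilon=0$, the first block consists of the lower coefficients of $R_{\tilde P}$. It does not depend on $Q$, it vanishes at $P$, and it is a submersion there.

The second block consists of the nonconstant coefficients of $\mathcal R(0,\nu)$. At $(P,Q_0)$ and $s=0$, the two polynomials in the resultant are $L_\nu p$ and $-L_\nu p^*$, where

$$L_\nu=1-w+\nu(1+w),\qquad p^*=w^{r-1}p(1/w).$$

They share a factor, so this block vanishes too. Following the common root to first order, we find that the derivative of $\mathcal R(0,\nu)$ in a direction $\dot Q$ is

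$$\pm\,\nu\operatorname{Res}(p,p^*)\operatorname{Res}\big(L_\nu,\ \dot Qp^*-\dot Q^*p\big).$$

By property 2, $\operatorname{Res}(p,p^*)\ne0$. So this derivative vanishes for all $\nu$ only if $\dot Qp^*=\dot Q^*p$. By coprimality, $\dot Q$ is then a multiple of $(1+w)p$. The kernel has dimension one, and the second block has rank $r$ with respect to $Q$.

Thus $\Phi_0$ vanishes and is a submersion at $(P,Q_0)$. For small $\epsilon>0$, the implicit function theorem gives a nearby zero of $\Phi_\epsilon$ at which it is still a submersion. The resulting $\hat P$ has properties 1 and 4. It has property 3 because $d$ zeros of $\hat P(s,0)$ are close to those of $P(s,0)$, and the last one is $-\epsilon(1+o(1))$.

Finally, $\hat P(0,w)=\epsilon Q(w)$ has one simple zero near $-1$, and its other zeros stay away from the closed disk. Since $R_{\hat P}(0)=0$, the polynomials $Q$ and $Q^*$ have a common zero on the Riemann sphere. This forces the zero near $-1$ to equal its reciprocal, and hence to equal $-1$. Replacing $w$ by $-w$ gives property 2 and preserves the others. ∎

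### D.3 Lower bound

Let $P$ have properties 1–3. Constants may now depend on $P$ and $\theta$.

**Stability.** For real $\omega\ne0$, property 1 shows that $P(i\omega,\cdot)$ has no zero on the unit circle. It has none in the disk for large $|\omega|$, and hence none for any $\omega\ne0$. By property 2, $P(\cdot,w)$ has no imaginary zero for $|w|<1$. Property 3 and continuity then give

$$P(s,w)\ne0\qquad\text{for }\operatorname{Re}s\ge0,\ |w|<1.$$

We realize $\Delta(s)=P(s,e^{-1/N-s\tau})$ with $\tau\in[T/8,T/4]$ and the mask $(\sqrt N,0,\dots,0)$. This reservoir is stable. Factoring in $w$ gives $|P(i\omega,w)|\ge(1-|w|)^r|P(i\omega,0)|$ for $|w|<1$. By (5), the reservoir is therefore $M$-admissible for a fixed $M$. We use only the samples of its first variable.

**Slow modes.** Near $(0,1)$, the zeros of $P$ form one analytic branch $w=e^{-\ell(s)}$ with $\ell(0)=0$. By property 2 and multiplicativity of the resultant, $R_P(i\omega)$ is locally a nonvanishing multiple of $1-|e^{-\ell(i\omega)}|^2$. Hence

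$$|\operatorname{Re}\ell(i\omega)|\le C\omega^\kappa. \tag{20}$$

The point $(0,1)$ is the only zero of $P$ with $\operatorname{Re}s=0$ and $|w|\le1$. For a small fixed $\gamma>0$, the zeros of $\Delta$ with $\operatorname{Re}s\ge-3\gamma/\tau$ therefore lie in a small disk around the origin. They are solutions $s_k$ of

$$\tau s+1/N-\ell(s)=2\pi ik,\qquad k\in\mathbb Z. \tag{21}$$

The left side has derivative $\tau+O(1)$. So there are $O(N)$ such zeros, their imaginary parts are at least $\pi/\tau$ apart, and $|\Delta'(s_k)|\asymp N$.

Choose a vertical line with real part between $-2\gamma/\tau$ and $-\gamma/\tau$, at distance at least $cN^{-2}$ from these zeros. On it, $|1/\Delta|\le CN/(1+|s|)$. Move the Laplace inversion contour to this line, and put

$$\Lambda=c_1\log N,\qquad n=\big\lfloor(\Lambda N^\kappa)^{1/(\kappa+1)}\big\rfloor,\qquad z_k=e^{s_kT},$$

with $c_1>0$ to be chosen. Up to an error of Frobenius norm $N^Ce^{-cn}$, the rows $l\ge n$ of $\tilde S$ are

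$$\tilde S_{lm}=\sum_kz_k^l\,a_k\,U_{km},\qquad U_{km}=e^{s_km\theta},\qquad |a_k|\asymp N^{-1/2}.$$

The sum runs over the zeros to the right of the line.

We use the following bound [24]. A Vandermonde matrix with $N$ consecutive powers, whose nodes lie on the unit circle at angles at least $2\pi\delta$ apart, has squared singular values in $[N-1-1/\delta,\ N+1+1/\delta]$. It applies to the nodes $e^{i\theta\operatorname{Im}s_k}$ with $\delta=2/N$. Expanding $e^{m\theta\operatorname{Re}s_k}$ in its Taylor series shows that the real parts change this matrix by at most $C\gamma\sqrt N$ in norm.

For small $\gamma$, the matrix $(a_kU_{km})$ therefore has a right inverse of bounded norm. It suffices to find $n/4$ singular values tending to infinity in a column submatrix of $(z_k^l)_{l\ge n}$.

**Choice of the delay.** For $1\le k\le n$, Eqs. (20) and (21) give

$$1-|z_k|\le C\big((n/N)^\kappa+1/N\big)\le C\Lambda/n.$$

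In particular, these modes occur in the sum above. From $\partial_\tau s_k=-s_k/(\tau-\ell'(s_k))$ we get

$$\partial_\tau\operatorname{Im}(s_j-s_k)=-2\pi(j-k)\tau^{-2}\big(1+O(1/N)\big).$$

Choose $\tau$ uniformly in $[T/8,T/4]$. For $j\ne k$, the arguments of $z_j$ and $z_k$ are then within $\epsilon$ of each other with probability at most $C\epsilon$. Taking $\epsilon=c/n$, we find a $\tau$ with at most $n/2$ close pairs. Deleting one index from each pair leaves at least $n/2$ nodes whose arguments are $c/n$ apart.

**Singular values.** For these nodes, the columns $(z_k^l)_{l\ge0}$ have the Gram matrix $\big(1/(1-\bar z_jz_k)\big)$. By Cauchy's determinant formula, the $k$-th diagonal entry of its inverse is

$$(1-|z_k|^2)\prod_{j\ne k}\Big(1+\frac{(1-|z_j|^2)(1-|z_k|^2)}{|z_j-z_k|^2}\Big)\le\frac{C\Lambda}n\prod_{m\ge1}\Big(1+\frac{C\Lambda^2}{m^2}\Big)^2\le\frac{e^{C\Lambda}}n.$$

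The inverse thus has trace at most $e^{C\Lambda}$. So at least $n/4$ eigenvalues of the Gram matrix are at least $ne^{-C\Lambda}/4$. Starting at row $n$ multiplies column $k$ by $z_k^n$, which has modulus at least $e^{-C\Lambda}$.

Hence $\tilde S$ has at least $n/4$ singular values of size at least $c\sqrt n\,e^{-C\Lambda}-o(1)$. Since $n\ge N^{2/3}$, these tend to infinity if $c_1$ is small. For every fixed $\lambda$ and all large $N$, we obtain $\mathrm{MC}\ge n/8$. This proves Theorem 3(b). ∎

## References

[1] H. Jaeger, "Short term memory in echo state networks," GMD Report 152, 2002.

[2] W. Maass, T. Natschläger, and H. Markram, "Real-time computing without stable states," *Neural Comput.* 14, 2531, 2002.

[3] L. Appeltant et al., "Information processing using a single dynamical node as complex system," *Nat. Commun.* 2, 468, 2011.

[4] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, "Information processing capacity of dynamical systems," *Sci. Rep.* 2, 514, 2012.

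[5] O. L. White, D. D. Lee, and H. Sompolinsky, "Short-term memory in orthogonal neural networks," *Phys. Rev. Lett.* 92, 148102, 2004.

[6] Y. Paquot et al., "Optoelectronic reservoir computing," *Sci. Rep.* 2, 287, 2012.

[7] L. Grigoryeva, J. Henriques, L. Larger, and J.-P. Ortega, "Optimal nonlinear information processing capacity in delay-based reservoir computers," *Sci. Rep.* 5, 12858, 2015.

[8] F. Stelzer, A. Röhm, K. Lüdge, and S. Yanchuk, "Performance boost of time-delay reservoir computing by non-resonant clock cycle," *Neural Netw.* 124, 158, 2020.

[9] F. Köster, S. Yanchuk, and K. Lüdge, "Insight into delay based reservoir computing via eigenvalue analysis," *J. Phys. Photonics* 3, 024011, 2021.

[10] F. Köster, S. Yanchuk, and K. Lüdge, "Master memory function for delay-based reservoir computers with single-variable dynamics," arXiv:2108.12643, 2021.

[11] R. Martinenghi, S. Rybalko, M. Jacquot, Y. K. Chembo, and L. Larger, "Photonic nonlinear transient computing with multiple-delay wavelength dynamics," *Phys. Rev. Lett.* 108, 244101, 2012.

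[12] T. Hülser, F. Köster, L. Jaurigue, and K. Lüdge, "The role of delay-times in delay-based photonic reservoir computing," arXiv:2112.11830, 2021.

[13] S. K. Tavakoli and A. Longtin, "Boosting reservoir computer performance with multiple delays," *Phys. Rev. E* 109, 054203, 2024.

[14] P. Mullarkey and S. Marzen, "New analytic formulae for memory and prediction functions in reservoir computers with time delays," arXiv:2503.19806, 2025.

[15] A.-T. Clabaut, J. Auriol, I. Boussaada, and G. Mazanti, "A mathematical framework for time-delay reservoir computing analysis," arXiv:2603.18706, 2026.

[16] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk, "Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops," *Nat. Commun.* 12, 5164, 2021.

[17] M. Lichtner, M. Wolfrum, and S. Yanchuk, "The spectrum of delay differential equations with large delay," *SIAM J. Math. Anal.* 43, 788, 2011.

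[18] S. Yanchuk and G. Giacomelli, "Pattern formation in systems with multiple delayed feedbacks," *Phys. Rev. Lett.* 112, 174103, 2014.

[19] G. Knese, "Integrability and regularity of rational functions," *Proc. London Math. Soc.* 111, 2015.

[20] K. Bickel, J. E. Pascoe, and A. Sola, "Derivatives of rational inner functions: geometry of singularities and integrability at the boundary," *Proc. London Math. Soc.* 116, 2018.

[21] K. Bickel, J. E. Pascoe, and A. Sola, "Singularities of rational inner functions in higher dimensions," *Amer. J. Math.* 144, 2022.

[22] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983, Secs. 1.3–1.4.

[23] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.* 84, 497, 1996.

[24] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. 47th ACM Symposium on Theory of Computing*, 2015.
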